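# "Noisier" Noise Contrastive Estimation Needs (Almost Exactly) $e^{\mathrm{KL}}$ Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise Contrastive Estimation (NCE) is hard to optimize when the data and noise distributions are far apart. Yu et al. (2026) showed that multiplying the noise by a large factor $M$ helps. In exponential families with Fisher condition number $\kappa$, normalized gradient ascent then reaches accuracy $\delta$ from distance $R$ in $O(\kappa^3R^2/\delta^2)$ steps. The required $M$ was not quantified. We improve this rate to $O(\kappa\log(R/\delta))$ and determine how much noise is needed. Let $K$ bound the KL divergence between data and noise, and let $M=e^{\nu K}$. For $0\le\nu\le1$ and $K^6\le\kappa\le e^{o(K)}$, the worst-case deterministic first-order complexity of the population objective is
$$\exp\Big(\Big(\frac{1-\nu}{4-2\nu}+o(1)\Big)K\Big).$$
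If $\kappa$ is also polynomial in $K$, the complexity is polynomial exactly when $\nu>1$. For vanilla NCE it is $e^{K/4+o(K)}$, and the Hessian condition number can be exponential in $K$. The latter answers a question raised by Liu et al. (2022).

## 1 Introduction

NCE (Gutmann & Hyvärinen, 2012) fits an unnormalized model by training a classifier to separate a target $q_*$ from a noise distribution $q_0$. It needs neither the partition function nor samples from the model. Its main weakness is the *density chasm* (Rhodes et al., 2020): when $D_{\rm KL}(q_*\|q_0)$ is large, very different parameters classify almost equally well.

Two works are closest to ours. Liu et al. (2022) proved that normalized gradient steps overcome the flatness of the NCE loss, at a cost proportional to the condition number of its Hessian at the optimum. They left open how this number grows in exponential families, and obtained a polynomial bound by changing the loss. Yu et al. (2026) kept the logistic loss and scaled the noise by $M$. Their main theorem gives a polynomial iteration bound for sufficiently large $M$, and is proved in the limit $M\to\infty$. It does not say which $M$ suffices, or whether a better optimizer could make the scaling unnecessary.

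In this paper we answer both questions. The central estimate compares the smallest curvature of the loss with its minimum *value*. Both can be exponentially small, and their ratio governs the cost of optimization.

Our main **contributions** are the following.

i) *A faster rate.* In the setting of Yu et al., we replace $\kappa^3R^2/\delta^2$ by $\kappa\log(R/\delta)$, for the last iterate and at finite $M$. Eliminating the normalizer gives $\sqrt\kappa\log(R/\delta)$ (Theorem 1).

ii) *Every noise magnitude.* We prove linear convergence for all $M\ge1$, with an explicit exponent $\Gamma$ measuring the cost of insufficient noise (Theorem 2).

iii) *A matching lower bound.* The same exponent limits every deterministic first-order method (Theorem 3). This places a sharp threshold at $\log M=(1+o(1))K$ (Corollary 4).

## 2 Background

**Exponential families.** Let $T(x)=(\tilde T(x),-1)\in\mathbb R^{m+1}$ and $\tau=(\alpha,c)$. The model is $p_\tau=\exp(\tau^\top T)$, relative to a fixed base measure. The coordinate $c$ is learned, so $p_\tau$ need not be normalized. Write $Z(\alpha)$ for the partition function, $\tau(\alpha)=(\alpha,\log Z(\alpha))$, and $p_\alpha=p_{\tau(\alpha)}$. The target is $q_*=p_{\alpha^*}$, with $\tau^*=\tau(\alpha^*)$. The noise density $q_0$ is positive. Expectations under $p_\alpha,q_*,q_0$ are written $\mathbb E_\alpha,\mathbb E_*,\mathbb E_0$.

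We use the Fisher regularity condition of Liu et al. and Yu et al. It concerns normalized distributions only.

**Assumption 1 (Fisher regularity).** The set $\mathcal A\ni\alpha^*$ is compact and convex, $Z$ is finite on a neighborhood of $\mathcal A$, and
$$0\prec\lambda_{\min}I\preceq\mathbb E_\alpha[TT^\top]\preceq\lambda_{\max}I\qquad\text{for all }\alpha\in\mathcal A.$$

The last coordinate of $T$ forces $\lambda_{\min}\le1\le\lambda_{\max}$. Throughout,
$$\kappa=\lambda_{\max}/\lambda_{\min},\qquad\beta=\sqrt{\lambda_{\max}},\qquad\Lambda=\log(4\kappa)>1,\qquad\ell=\log M.$$

**The "noisier" objective.** With $r_\tau=p_\tau/q_0$, the objective is
$$\mathcal L_M(\tau)=\mathbb E_*\Big[\log\frac{r_\tau}{M+r_\tau}\Big]+M\,\mathbb E_0\Big[\log\frac{M}{M+r_\tau}\Big].$$
Vanilla NCE is the case $M=1$. We write $F=-\mathcal L_M$ for the loss. A *first-order query* returns $F(\tau)$ and $\nabla F(\tau)$ exactly.

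**Normalized gradient ascent.** Suppose $\|\tau^0-\tau^*\|\le R$ and $0<\delta\le R$. We use the geometric step sizes of Shor and Goffin (see Goffin, 1977):
$$\tau^{k+1}=\Pi_{\mathcal C}\Big(\tau^k+\gamma R(1-\gamma^2)^{k/2}\frac{\nabla\mathcal L_M(\tau^k)}{\|\nabla\mathcal L_M(\tau^k)\|}\Big).\tag{1}$$
Here $\Pi_{\mathcal C}$ is the projection onto a closed convex set containing $\tau^0$ and $\tau^*$. The iterate stays fixed if the gradient vanishes.

## 3 How Much Noise Is Enough?

### 3.1 Large Noise Magnitudes

We begin in the setting of Yu et al., where $q_0$ is arbitrary.

**Theorem 1 (Linear convergence).** *Under Assumption 1 there is a finite $B\ge1$, depending only on the family, $\mathcal A$ and $q_0$, with the following properties.*

*(i) If $M\ge Be^{\beta R}$, then (1) with $\mathcal C=\mathcal A\times\mathbb R$ and $\gamma=1/(56\sqrt\kappa)$ satisfies*
$$\|\tau^k-\tau^*\|\le\delta\qquad\text{for all }k\ge6272\,\kappa\log(R/\delta).$$

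*(ii) If $M\ge4B$, then $G(\alpha)=\min_cF(\alpha,c)$ satisfies $\frac1{60}\lambda_{\min}I\preceq\nabla^2G\preceq5\lambda_{\max}I$ on $\mathcal A$. Hence $O(\sqrt\kappa\log(2R/\delta))$ gradients of $G$ locate $\alpha^*$ within $\delta$.*

*If $q_0=p_{\alpha_q}$ for some $\alpha_q\in\mathcal A$, one can take*
$$\log B=(1+\Lambda)(\bar K+\Lambda),\qquad\bar K=\sup_{\alpha\in\mathcal A}D_{\rm KL}(p_\alpha\|q_0)\le4\kappa.$$

*Sketch of Proof.* The noise term of the Hessian is the total mass of $p_\tau$ times a well-conditioned matrix. This mass varies exponentially, but it is a scalar and does not affect the condition number. After a separate estimate for the data term, the cosine between $\nabla F$ and $\tau-\tau^*$ is at least $1/(56\sqrt\kappa)$. The full proof is in Appx. B.2.

**Remark.** The projection is inactive when $\mathcal A$ contains the ball of radius $R$ around $\alpha^*$. For a normalized initial point one can take $\beta R\le2\kappa$ (Lemma 5). With noise in the family, $\log M$ of order $\kappa\log(4\kappa)$ then suffices. Each gradient in (ii) requires solving one monotone scalar equation for $c$.

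### 3.2 Arbitrary Noise Magnitudes

To treat smaller $M$, we take the noise from the family, as Liu et al. do, and place its parameter at the origin.

**Assumption 2 (Noise in the family).** The base measure is $q_0$, so that $q_0=p_0$. The set $\mathcal A$ contains the balls of radius $1/\beta$ around $0$ and $\alpha^*$.

If both points are interior to $\mathcal A$, the second condition can be met by enlarging $\lambda_{\max}$. For $K,a>0$ and $\ell\ge0$, define
$$\varphi(t)=t(\ell-K)+\frac{t^2K}{1-t},\qquad\Gamma(K,\ell,a)=K\cdot\max\{t\in(0,\tfrac12]:\varphi(t)\le a\}.\tag{2}$$

**Theorem 2 (Convergence for every $M$).** *Suppose Assumptions 1 and 2 hold, $M\ge1$, and $D_{\rm KL}(q_*\|q_0)\le K$. Let $\Gamma=\Gamma(K,\ell,\Lambda)$. There is a universal polynomial $P=P(\kappa,K,\ell,\beta R)$ such that:*

*(i) iteration (1), with $\mathcal C=\mathbb R^{m+1}$ and a suitable $\gamma$, satisfies $\|\tau^k-\tau^*\|\le\delta$ for all $k\ge Pe^{\Gamma}\log(R/\delta)$;*

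*(ii) a deterministic accelerated method reaches the same accuracy with at most $Pe^{\Gamma/2}\log(2R/\delta)$ first-order queries.*

*Both methods are tuned using only $M,K,R,\lambda_{\min},\lambda_{\max}$.*

*Sketch of Proof.* We apply the lower Fisher bound at an intermediate distribution proportional to $q_*^{1-t}q_0^t$, and the upper bounds at the two endpoints. In every direction, half of the guaranteed information must then come from a bounded range of log-ratios. This yields $\nabla^2F(\tau^*)\succeq e^{-\Gamma}F(\tau^*)I$ up to polynomial factors. Conversely, the Hessian at any point is at most a polynomial multiple of the loss there. Appx. B.3 gives the details.

**Remark.** The exponent has the following behavior.

| Noise magnitude | $\Gamma(K,\ell,\Lambda)$ |
|---|---|
| $M=1$ | $K/2$ |
| $M=e^{\nu K}$, with $\nu<1$ and $\Lambda=o(K)$ | $\big(\frac{1-\nu}{2-\nu}+o(1)\big)K$ |
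| $M=e^K$, with $\Lambda\le K/2$ | between $\sqrt{K\Lambda/2}$ and $\sqrt{K\Lambda}$ |
| $M\ge e^{(1+\epsilon)K}$ | at most $\Lambda/\epsilon$, so $e^\Gamma\le(4\kappa)^{1/\epsilon}$ |

### 3.3 A Matching Lower Bound

We now allow any deterministic method that accesses the instance through first-order queries. Its query points and step sizes are unrestricted.

**Theorem 3 (Lower bound).** *There is a universal constant $C$ such that the following holds. Let $M\ge1$ and $K,a>0$, and suppose $\Gamma=\Gamma(K,\ell,a)\ge2$. Let $n$ be an integer with $1\le n\le\frac12e^{\Gamma/2}$. There is a collection of instances of dimension $m=2n+1$ that satisfy Assumptions 1 and 2 with common $\lambda_{\min},\lambda_{\max}$ and with*
$$\mathcal A=\{\|\alpha\|\le3\},\quad\|\tau^*\|=\sqrt2,\quad D_{\rm KL}(q_*\|q_0)\le K,\quad\kappa\le C(K+\ell)^5e^a,$$
*such that:*

*(i) in each instance, $\nabla^2F(\tau^*)$ has condition number at least $e^\Gamma$;*

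*(ii) every deterministic method making at most $n/2$ queries returns $\hat\alpha$ with $\|\hat\alpha-\alpha^*\|>1/2$ on some instance.*

*Sketch of Proof.* The loss depends on the distributions only through the mixture $q_*+Mq_0$ and the mean $\mathbb E_*T$, so we design the mixture first. One component lies on the decision boundary and has the covariance of a hard tridiagonal quadratic. Well-conditioned components lie far away on both sides. They supply Fisher information at every parameter in $\mathcal A$, but add almost no curvature at the optimum. See Appx. B.4.

**Remark.** Take $M=n=a=1$ and $K\ge4$. Part (i) gives a three-parameter family with $\kappa=O(K^5)$ in which the vanilla NCE Hessian has condition number at least $e^{K/2}$. Thus the polynomial condition number that Liu et al. proved for the exponential loss fails for the logistic loss.

### 3.4 The Threshold

Consider all instances, of any dimension, that satisfy Assumptions 1 and 2 with $D_{\rm KL}(q_*\|q_0)\le K$, $\lambda_{\max}/\lambda_{\min}\le\kappa$ and $\|\tau^*\|\le2$. Let $N(K,\kappa,M)$ be the least worst-case number of queries with which a deterministic method finds $\alpha^*$ within $1/2$. The method is given $m,M,K,\lambda_{\min},\lambda_{\max}$.

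**Corollary 4 (Sharp threshold).** *Let $K\to\infty$, with $K^6\le\kappa\le e^{o(K)}$, $M\ge1$ and $(\log M)/K\to\nu\in[0,\infty)$. Then*
$$\frac{\log(1+N)}K\longrightarrow\begin{cases}\dfrac{1-\nu}{4-2\nu},&\nu\le1,\\[2mm]0,&\nu>1.\end{cases}$$
*If also $\kappa=K^{O(1)}$, then $N=K^{O(1)}$ if and only if $\nu>1$.*

**Remark.** These are worst-case statements, and particular families can be easy at $M=1$. Liu et al. show this for Gaussian means. The full exponential query bound uses exponentially large dimension. In dimension $m$, Theorem 3 gives a bound of order $\min\{m,e^{\Gamma/2}\}$.

## 4 Conclusion

With enough noise, normalized gradient ascent on the NCE objective converges linearly, at a rate set by the Fisher condition number. In the worst case, enough noise means that $\log M$ exceeds the KL divergence by a fixed fraction. Below that level, we determined the exponential cost for deterministic first-order methods.

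Like the theorem they strengthen, our results concern the population objective. We have not optimized the polynomial factors in Theorems 2 and 3, and we do not prove a lower bound for randomized methods.

## A Related Work

**Noise contrastive estimation.** Gutmann & Hyvärinen (2012) and Riou-Durand & Chopin (2018) study the statistical effect of many noise samples. Ryu et al. (2025) give finite-sample bounds for bounded families. Jiang et al. (2023) avoid the NCE landscape by optimizing the likelihood directly.

Earlier negative results rest on flatness. Liu et al. (2022) prove slow convergence for gradient descent and Newton's method with standard step sizes. Lee et al. (2023) exhibit exponentially small Hessians and derive statistical lower bounds. Flatness alone can be removed by rescaling the gradient, whereas Theorem 3 covers all deterministic first-order methods.

The scale $e^{\rm KL}$ is also the sample size needed for importance sampling when the log-ratio concentrates (Chatterjee & Diaconis, 2018). Our threshold arises with exact expectations.

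**Convex optimization.** The optimization tools we use are known. Lemma 7 is the argument of Shor and Goffin. The comparison of logistic Hessians at nearby points follows Bach (2010). Bounds of the form $\|\nabla^2F\|\le H_0+H_1F$ are studied by Vaswani et al. (2026) and the works they cite, and Lobanov (2026) obtains acceleration under them. Our accelerated method is a monotone, restarted form of the scheme of Auslender & Teboulle (2006).

Tridiagonal quadratics and adversarial rotations come from Nemirovski & Yudin (1983) and Nesterov (2004). Ouyang & Squires (2019) construct worst-case datasets for logistic regression. Our contribution consists of the estimates on the NCE loss and the construction of hard instances that obey the Fisher and KL constraints.

## B Detailed Derivations and Proofs

### B.1 Preliminaries

Let $\sigma$ be the logistic function and $\mathrm{sp}(s)=\log(1+e^s)$. Both $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz, $\sigma'(s)=\sigma(s)\sigma(-s)$, and $\sigma\le\mathrm{sp}$. Put
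$$\mu=q_*+Mq_0,\qquad s_\tau=\log\frac{p_\tau}{Mq_0},\qquad s_*=s_{\tau^*}.$$
Then $q_*=\sigma(s_*)\mu$ and $F(\tau)=\mathbb E_*\mathrm{sp}(-s_\tau)+M\mathbb E_0\mathrm{sp}(s_\tau)$. Differentiating gives
$$\nabla F(\tau)=M\mathbb E_0[\sigma(s_\tau)T]-\mathbb E_*[\sigma(-s_\tau)T]=\int\big(\sigma(s_\tau)-\sigma(s_*)\big)T\,d\mu,$$
$$H(\tau):=\nabla^2F(\tau)=\int\sigma'(s_\tau)TT^\top d\mu.$$

These formulas hold near $\mathcal A\times\mathbb R$, because $Mq_0\sigma(s_\tau)\le p_\tau$ and $Z$ is finite there. Under Assumption 2 they hold on all of $\mathbb R^{m+1}$, because $T\in L^2(\mu)$. Thus $F$ is convex with minimizer $\tau^*$. Write $F^*=F(\tau^*)$ and $z(\tau)=\int p_\tau$.

**Lemma 5 (Basic bounds).** *The function $\log z$ is $\beta$-Lipschitz on $\mathcal A\times\mathbb R$. For $\alpha,\alpha'\in\mathcal A$, we have $\|\tau(\alpha)-\tau(\alpha')\|\le2\kappa/\beta$ and $D_{\rm KL}(p_\alpha\|p_{\alpha'})\le4\kappa$.*

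*Proof.* The gradient of $\log z$ is $\mathbb E_\alpha T$, which has norm at most $\beta$.

Let $u=\alpha-\alpha'$, $\alpha_t=\alpha'+tu$ and $\rho=\|\tau(\alpha)-\tau(\alpha')\|$. The symmetrized KL divergence is
$$S=u^\top(\mathbb E_\alpha\tilde T-\mathbb E_{\alpha'}\tilde T)=\int_0^1\mathrm{Var}_{\alpha_t}(u^\top\tilde T)\,dt.$$
The first expression is at most $2\beta\rho$. With $\dot\tau_t=\frac d{dt}\tau(\alpha_t)$, the variance equals $\mathbb E_{\alpha_t}(\dot\tau_t^\top T)^2\ge\lambda_{\min}\|\dot\tau_t\|^2$. Hence $\lambda_{\min}\rho^2\le S\le2\beta\rho$, which gives both bounds. ∎

**Lemma 6 (Interpolation).** *Let $\alpha,\alpha_q\in\mathcal A$, $q_0=p_{\alpha_q}$, $r=p_\alpha/q_0$ and $t\in(0,1)$. Define $\zeta$ by $e^{-\zeta}=\mathbb E_\alpha r^{-t}$, and let*
$$W=\Big\{-\frac{\zeta+\Lambda}{1-t}\le\log r\le\frac{\zeta+\Lambda}t\Big\}.$$
*Then $\zeta\le tD_{\rm KL}(p_\alpha\|q_0)$, and every unit vector $v$ satisfies*
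$$\mathbb E_\alpha[(v^\top T)^2r^{-t}\mathbf 1_W]\ge\tfrac12\lambda_{\min}e^{-\zeta}.$$

*Proof.* The bound on $\zeta$ is Jensen's inequality. Since $e^\zeta r^{-t}p_\alpha=p_{(1-t)\alpha+t\alpha_q}$, the expectation without $\mathbf 1_W$ is at least $\lambda_{\min}e^{-\zeta}$.

Above the window, $r^{-t}p_\alpha\le e^{-\zeta-\Lambda}p_\alpha$. Below it, $r^{-t}p_\alpha=r^{1-t}q_0\le e^{-\zeta-\Lambda}q_0$. Each region therefore contributes at most $\lambda_{\max}e^{-\zeta-\Lambda}=\frac14\lambda_{\min}e^{-\zeta}$. ∎

**Lemma 7 (Geometric steps).** *Let $0<\gamma\le1/\sqrt2$. Suppose that every $\tau\in\mathcal C$ with $0<\|\tau-\tau^*\|\le R$ satisfies*
$$\langle\nabla F(\tau),\tau-\tau^*\rangle\ge\gamma\|\nabla F(\tau)\|\,\|\tau-\tau^*\|>0.$$
*Then (1) satisfies $\|\tau^k-\tau^*\|\le R_k:=R(1-\gamma^2)^{k/2}$. This is at most $\delta$ for $k\ge2\gamma^{-2}\log(R/\delta)$.*

*Proof.* Suppose $\rho=\|\tau^k-\tau^*\|\le R_k$. Projection is nonexpansive, so
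$$\|\tau^{k+1}-\tau^*\|^2\le\rho^2-2\gamma^2R_k\rho+\gamma^2R_k^2.$$
The right side is convex in $\rho$. Its values at $0$ and $R_k$ are $\gamma^2R_k^2$ and $(1-\gamma^2)R_k^2$, both at most $R_{k+1}^2$. ∎

### B.2 Proof of Theorem 1

**Choice of $B$.** Let $\mathcal E_\alpha=\{p_\alpha\le Bq_0\}$. We choose $B\ge1$ so that, for all $\alpha\in\mathcal A$,
$$\mathbb P_\alpha(\mathcal E_\alpha)\ge\tfrac12,\qquad\mathbb E_\alpha[TT^\top\mathbf 1_{\mathcal E_\alpha}]\succeq\tfrac16\lambda_{\min}I.\tag{3}$$
Since $\|T\|\ge1$ and $\lambda_{\min}\le1$, it suffices that $\mathbb E_\alpha[\|T\|^2\mathbf 1_{\mathcal E_\alpha^c}]\le\lambda_{\min}/2$.

If no $B$ achieved this, compactness would give violations along sequences $B_k\to\infty$ and $\alpha_k\to\alpha$. The functions $\|T\|^2p_{\alpha_k}$ converge pointwise to $\|T\|^2p_\alpha$, and their integrals converge to its integral. By Scheffé's lemma they converge in $L^1$. The indicators of $\{p_{\alpha_k}>B_kq_0\}$ tend to zero pointwise. The expectations therefore tend to zero, a contradiction.

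If $q_0=p_{\alpha_q}$, apply Lemma 6 with $t=1/(1+\bar K+\Lambda)$. On $W$ we have $r^{-t}\le e$ and $\log r\le(1+\Lambda)(\bar K+\Lambda)=\log B$. This gives the second part of (3), as $2e<6$. Also,
$$\mathbb E_\alpha(\log r)_+\le\bar K+1/e\le\tfrac12\log B,$$
so Markov's inequality gives the first part. Lemma 5 gives $\bar K\le4\kappa$.

**Hessian bounds.** Split $H=H_0+H_*$, where
$$H_0(\tau)=\int\frac{p_\tau\,TT^\top}{(1+p_\tau/(Mq_0))^2},\qquad H_*(\tau)=\mathbb E_*[\sigma'(s_\tau)TT^\top].$$
If $\tau\in\mathcal A\times\mathbb R$ and $z(\tau)B\le M$, then $p_\tau\le Mq_0$ on $\mathcal E_\alpha$. By (3),
$$\tfrac1{24}z(\tau)\lambda_{\min}I\preceq H_0(\tau)\preceq z(\tau)\lambda_{\max}I,\qquad0\preceq H_*(\tau)\preceq\tfrac14\lambda_{\max}I.\tag{4}$$

**Part (i).** Fix $\tau\in\mathcal A\times\mathbb R$, and let $\mathbf d=\tau-\tau^*$ have norm $\rho\in(0,R]$. Put $h=\mathbf d^\top T$ and $z_t=z(\tau^*+t\mathbf d)=\mathbb E_*e^{th}$. Lemma 5 gives $z_t\le e^{\beta R}$ for $t\in[0,1]$, so (4) holds along this segment.

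Let $\bar H_0,\bar H_*$ be the averages of $H_0,H_*$ over the segment. Then $\nabla F(\tau)=g_0+g_*$, where $g_0=\bar H_0\mathbf d$ and $g_*=\bar H_*\mathbf d$. Set $J=\mathbf d^\top\nabla F(\tau)$. Both $\mathbf d^\top g_0$ and $\mathbf d^\top g_*$ lie in $[0,J]$.

The matrix $\bar H_0$ is positive definite with condition number at most $24\kappa$. Hence $J>0$. Using $\|g_0\|^2\le\|\bar H_0\|\,\mathbf d^\top g_0$ and $\rho^2\le\|\bar H_0^{-1}\|\,\mathbf d^\top g_0$, we get
$$\rho\|g_0\|\le5\sqrt\kappa\,J.\tag{5}$$

Likewise $\|g_*\|^2\le\beta^2J$. The formula $g_*=\mathbb E_*[(\sigma(s_\tau)-\sigma(s_*))T]$ gives $\|g_*\|\le\beta$. Thus $\|g_*\|\le\beta\min\{1,\sqrt J\}$. We claim that
$$\sqrt{\lambda_{\min}}\,\rho\le51\max\{J,\sqrt J\}.\tag{6}$$

Let $t_1\in(0,1]$ be maximal such that $z_t\ge1/12$ on $[0,t_1]$. By (4), $J\ge\lambda_{\min}\rho^2t_1/288$. This proves (6) if $t_1=1$.

Otherwise $z_{t_1}=1/12$, and Markov's inequality gives $\mathbb P_*(t_1h>-1)\le e/12<1/4$. So the event $\mathcal E_{\alpha^*}\cap\{h\le-1/t_1\}$ has $q_*$-probability at least $1/4$. On it, $s_*\le0$ and $h\le-1$, whence
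$$\frac{\sigma(s_*+h)}{\sigma(s_*)}=\frac{1+e^{s_*}}{e^{-h}+e^{s_*}}\le\frac2{e+1}.$$
The integrand in $J=\mathbb E_*[(\sigma(s_*+h)/\sigma(s_*)-1)h]$ is nonnegative. Restricting to this event gives $J\ge1/(9t_1)$. The product of the two lower bounds is $J^2\ge\lambda_{\min}\rho^2/2592$, which proves (6).

It follows that $\rho\|g_*\|\le51\sqrt\kappa\,J$. With (5), we have $\rho\|\nabla F(\tau)\|\le56\sqrt\kappa\,J$, and Lemma 7 applies.

**Part (ii).** We have $\partial_cF=1-\int\sigma(s_\tau)\,d\mu$. For fixed $\alpha$, the integral increases strictly from $0$ to $M+1$ with $z=z(\tau)$. At $z=4$, its noise part is at least $\frac z2\mathbb P_\alpha(\mathcal E_\alpha)\ge1$. So the minimizing $c$ is unique and has $z\le4$.

At this $c$, splitting the data part according to $\mathcal E_{\alpha^*}$ gives
$$1\le z+\tfrac12+zB/M\le\tfrac12+\tfrac54z.$$
Thus $z\ge2/5$, and (4) gives $\frac1{60}\lambda_{\min}I\preceq H\preceq5\lambda_{\max}I$. By the implicit function theorem, $u^\top\nabla^2G\,u=\min_{w\in\mathbb R}(u,w)^\top H(u,w)$. Hence $\nabla^2G$ obeys the same bounds.

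We now use Theorem 2 of Nesterov (2005). For a convex $L$-smooth function on a closed convex set, $k$ gradients evaluated in that set give a point with optimality gap at most $2L\|\alpha^0-\alpha^*\|^2/k^2$. By strong convexity, $\lceil70\sqrt\kappa\rceil$ gradients of $G$ halve the distance to $\alpha^*$. Restarting finishes the proof. ∎

### B.3 Proof of Theorem 2

Set
$$\chi=2(2+\ell)e^{\Gamma+3\Lambda},\qquad b=2\beta\log(96\chi Me^K).$$

**Lemma 8 (Curvature relative to the loss).** *We have $H(\tau^*)\succeq(\beta^2F^*/\chi)I$.*

*Proof.* Let $t=\Gamma/K\le1/2$, and apply Lemma 6 with $\alpha=\alpha^*$. Then $s_*=\log r-\ell$ and $\zeta\le tK$. On $W$,
$$-ts_*\le t\ell+\frac{t(tK+\Lambda)}{1-t}=\Gamma+\varphi(t)+\frac{t\Lambda}{1-t}\le\Gamma+2\Lambda,$$
$$(1-t)s_*\le(1-t)(K-\ell+\Lambda/t)\le\Gamma+\Lambda.$$
The last inequality is immediate if $t=1/2$. If $t<1/2$, then $\varphi(t)=\Lambda$ and the middle expression equals $\Gamma$.

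Consequently, on $W$,
$$\sigma(-s_*)\ge\tfrac12e^{-ts_*}\min\{e^{ts_*},e^{-(1-t)s_*}\}\ge\tfrac12M^tr^{-t}e^{-\Gamma-2\Lambda}.$$
Since $H(\tau^*)=\mathbb E_*[\sigma(-s_*)TT^\top]$ and $\lambda_{\min}/4=\beta^2e^{-\Lambda}$, Lemma 6 gives
$$H(\tau^*)\succeq\beta^2e^{-\Gamma-3\Lambda}M^te^{-\zeta}I.$$

Next use $\log(1+u)\le u^p/p$ for $0<p\le1$, with $p=t$ and $p=1-t$:
$$F^*=\mathbb E_*\Big[\log\Big(1+\frac Mr\Big)+\frac Mr\log\Big(1+\frac rM\Big)\Big]\le\frac2tM^te^{-\zeta}.$$
Finally, either $t=1/2$ or $1<\Lambda=\varphi(t)\le t\ell$. In both cases $1/t\le2+\ell$. ∎

**Lemma 9 (Global shape).** *For every $\tau\in\mathbb R^{m+1}$, with $\rho=\|\tau-\tau^*\|$,*
$$\|\nabla F(\tau)\|\le2bF(\tau),\qquad H(\tau)\preceq2b^2F(\tau)I,\qquad F(\tau)-F^*\ge\frac{\beta^2F^*\rho^2}{4\chi(1+b\rho)}.$$

*Proof.* Fix a unit vector $v$ and let $X=v^\top T$. By Assumption 2 and Lemma 5, $\mathbb Ee^{\pm X/\beta}\le e$ under both $q_0$ and $q_*$. Since $u^2\le16e^{-2}e^{u/2}$ for $u\ge0$, both distributions satisfy
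$$\mathbb E[X^2\mathbf 1_{|X|>b}]\le12\beta^2e^{-b/(2\beta)}.$$
Jensen's inequality gives $F^*\ge\mathrm{sp}(\ell-K)\ge e^{-K}/2$. The choice of $b$ therefore ensures that
$$\int_{|X|>b}X^2d\mu\le24M\beta^2e^{-b/(2\beta)}\le\frac{\beta^2F^*}{2\chi}.\tag{7}$$

Because $\mathbb E_*\sigma(-s_\tau)+M\mathbb E_0\sigma(s_\tau)\le F(\tau)$, the region $|X|\le b$ contributes at most $bF$ to $|v^\top\nabla F|$ and at most $b^2F$ to $v^\top Hv$. By (7) and $b\ge\beta$, the same bounds hold for its complement. This proves the first two claims.

For $u\ge0$, the Lipschitz property of $\log\sigma'$, Lemma 8 and (7) give
$$v^\top H(\tau^*+uv)v\ge e^{-bu}\int_{|X|\le b}\sigma'(s_*)X^2d\mu\ge e^{-bu}\frac{\beta^2F^*}{2\chi}.$$
Integrate twice, using $\int_0^ue^{-bw}dw\ge u/(1+b\rho)$ for $u\le\rho$. ∎

Define
$$Q=4b^2R^2+4\chi(b/\beta)^2(1+2bR).$$
Since $\Gamma\le K/2$, we have $b/\beta=O(K+\ell+\Lambda)$. Thus $Qe^{-\Gamma}$, $bR$ and $\log Q$ are bounded by universal polynomials in $\kappa,K,\ell,\beta R$. Writing $F=(F-F^*)+F^*$ and applying Lemma 9 gives
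$$b^2\rho^2F(\tau)\le Q\,(F(\tau)-F^*)\qquad\text{when }\rho\le2R.\tag{8}$$
Lemma 9 also shows that $\log F$ is $2b$-Lipschitz. Hence
$$H(\tau')\preceq6b^2F(\tau)I\qquad\text{when }\|\tau'-\tau\|\le1/(2b).\tag{9}$$

**Part (i).** The step $-\nabla F/(6b^2F)$ has length at most $1/(3b)$. By (9), it lowers the loss by at least $\|\nabla F\|^2/(12b^2F)$. So $\|\nabla F\|^2\le12b^2F(F-F^*)$. By (8) and convexity,
$$\rho\|\nabla F(\tau)\|\le\sqrt{12Q}\,(F(\tau)-F^*)\le\sqrt{12Q}\,\langle\nabla F(\tau),\tau-\tau^*\rangle.$$
The gap $F(\tau)-F^*$ is positive for $\rho>0$. Lemma 7 applies with $\gamma=(12Q)^{-1/2}$.

**Part (ii).** Let $\mathcal B$ be the closed ball of radius $R$ around $\tau^0$, and let $\theta=1/(2\sqrt Q)\le1/2$. An epoch starts from $y_0=v_0\in\mathcal B$ and sets $L=6b^2F(y_0)$. It performs $n=\lceil4/\theta\rceil$ updates
$$w_k=(1-\theta)y_k+\theta v_k,\qquad v_{k+1}=\Pi_{\mathcal B}\Big(v_k-\frac{\nabla F(w_k)}{\theta L}\Big),\qquad y_k'=(1-\theta)y_k+\theta v_{k+1}.$$
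The point $y_{k+1}$ is whichever of $y_k,y_k'$ has the smaller loss. The next epoch starts from $y_n$.

Both $w_k$ and $y_k'$ lie within $2R\theta\le1/(2b)$ of $y_k$, and $F(y_k)\le F(y_0)$. By (9), $H\preceq LI$ on the segment between $w_k$ and $y_k'$. Smoothness and convexity give
$$F(y_k')\le(1-\theta)F(y_k)+\theta F^*+\theta\langle\nabla F(w_k),v_{k+1}-\tau^*\rangle+\tfrac12L\theta^2\|v_{k+1}-v_k\|^2.$$

Let $\Delta_k=F(y_k)-F^*$ and $D_k=\|v_k-\tau^*\|^2$. Optimality of the projection bounds the inner product by $\frac12\theta L(D_k-D_{k+1}-\|v_{k+1}-v_k\|^2)$. Therefore
$$\Delta_{k+1}\le(1-\theta)\Delta_k+\tfrac12L\theta^2(D_k-D_{k+1}).$$
Sum over $k<n$, and use the monotonicity of $\Delta_k$ together with (8):
$$n\theta\Delta_n\le\Delta_0+\tfrac12L\theta^2D_0\le\tfrac74\Delta_0.$$
Each epoch thus halves the gap, using $O(\sqrt Q)$ queries.

Start at $\tau^0$. By Lemma 9 and Taylor's formula at $\tau^*$, the initial gap is at most $b^2R^2e^{2bR}F^*$. After $j$ epochs, (8) gives $\rho^2\le2^{-j}Qe^{2bR}R^2$. The total number of queries is
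$$O\Big(\sqrt Q\,\big(bR+\log Q+\log(2R/\delta)\big)\Big),$$
which has the claimed form. ∎

### B.4 Proof of Theorem 3

Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are universal. Put
$$t=\Gamma/K,\qquad U=\frac{tK}{1-t},\qquad\varepsilon=e^{-\Gamma},\qquad D=K+\ell,\qquad\eta=c_0/D,$$
where $c_0>0$ is a small universal constant. Then $K\ge4$ and $2\le\Gamma=(1-t)U\le U\le K$. Moreover,
$$0\le\varphi(t)=t(\ell+U-K)\le a.$$
The lower bound holds because either $\varphi(t)=a$ or $t=1/2$, and $\varphi(1/2)=\ell/2$.

**The hidden quadratic.** Define the symmetric tridiagonal matrix $S\in\mathbb R^{n\times n}$ by
$$w^\top Sw=\tfrac14\Big(w_1^2+\sum_{i<n}(w_{i+1}-w_i)^2\Big).$$
Then $S\preceq I$ and $S\mathbf 1=e_1/4$. Cauchy–Schwarz gives $w_i^2\le4i\,w^\top Sw$, so $S\succeq I/(4n^2)\succeq\varepsilon I$.

The instances are indexed by matrices $O=(o_1,\dots,o_n)\in\mathbb R^{2n\times n}$ with orthonormal columns. Set $\Sigma=O(S-\varepsilon I)O^\top$ and $\xi=O\mathbf 1/\sqrt n$. Then
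$$0\preceq\Sigma\preceq I,\qquad\|\xi\|=1,\qquad(\Sigma+\varepsilon I)\xi=\frac{o_1}{4\sqrt n}.\tag{10}$$

**The distributions.** Let $x=(u,y)\in\mathbb R\times\mathbb R^{2n}$ and $\tilde T(x)=x$. We define $\mu$ as a sum of seven components. Component $j$ is $\mu_j$ times the law of $(u_j,Y)$ with $Y\sim\mathcal N(0,\Sigma_j)$. Write $\mathbb E_{(j)}$ for expectation under that law. Define
$$s_*=u+\xi^\top y-\ell,\qquad q_*=\sigma(s_*)\mu,\qquad q_0=\sigma(-s_*)\mu/M,$$
and
$$\pi_j=\mu_j\mathbb E_{(j)}\sigma(s_*),\qquad\pi_j^0=\mu_j\mathbb E_{(j)}\sigma(-s_*)/M,\qquad\omega_j=\mu_j\mathbb E_{(j)}\sigma'(s_*).$$

| $j$ | $u_j$ | $\Sigma_j$ | data mass $\pi_j$ |
|---|---|---|---|
| 1 | $-U$ | $0$ | $\asymp e^{-U}$ |
| 2 | $K-1$ | $0$ | $\asymp1$ |
| 3, 4 | $-U,\ -U-1$ | $I$ | $\eta e^{-U}$ each |
| 5, 6 | $\ell+U,\ \ell+U+1$ | $I$ | $\eta$ each |
| 7 | $\ell$ | $\Sigma$ | $\asymp\eta e^{-tU}$ |

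We now fix the weights $\mu_j$ and verify the last column. In every component, $\xi^\top Y$ is a centered Gaussian of variance at most one. The Lipschitz properties of $\log\sigma$ and $\log\sigma'$ give
$$\pi_j\asymp\mu_j\sigma(u_j-\ell),\qquad\pi_j^0\asymp\pi_je^{-u_j},\qquad\omega_j\asymp\pi_j\sigma(\ell-u_j).$$

Choose $\mu_3,\dots,\mu_6$ to give the stated masses. Then $\omega:=\omega_3+\dots+\omega_6\asymp\eta e^{-U}$. Choose $\mu_7$ so that
$$\omega_7=\omega/\varepsilon.\tag{11}$$
This gives $\pi_7\asymp\eta e^{\Gamma-U}=\eta e^{-tU}$.

Components 3–7 have mass $O(\eta)$ under both $q_*$ and $q_0$. They contribute $O(\eta D)$ to $\int|u+\xi^\top y|\,dq_*$. Fix $c_0$ so that both masses are at most $1/10$ and this contribution is at most $1$.

Finally, choose $\mu_1,\mu_2$ by solving
$$\pi_1^0+e^{-(K-1)}\pi_2=1-\sum_{j\ge3}\pi_j^0,\qquad e^{-U}\pi_1^0+\pi_2=1-\sum_{j\ge3}\pi_j.$$
The right sides lie in $[0.9,1]$ and the off-diagonal coefficients are at most $e^{-2}$. So the solution satisfies $\pi_1^0,\pi_2\in[1/2,1]$.

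Both $q_*$ and $q_0$ are now probability measures, and $dq_*/dq_0=e^{u+\xi^\top y}$. With base measure $q_0$, we have $\alpha^*=(1,\xi)$ and $\tau^*=(1,\xi,0)$. Also, $Z$ is finite everywhere and
$$D_{\rm KL}(q_*\|q_0)\le(K-1)+1=K.$$
None of $\mu_j,\pi_j,\omega_j$ depends on $O$, because $\xi^\top\Sigma_j\xi$ does not.

**Fisher bounds.** Let $\alpha=(1-\vartheta,\alpha_y)$ have norm at most $3$, so that $\vartheta\in[-2,4]$. Up to a common normalization, component $j$ of $p_\alpha$ is its Gaussian law multiplied by $\mu_j\sigma(u_j-\ell)e^{-\vartheta u_j}V_j(y)$, where
$$|\log V_j(y)|\le|\xi^\top y|+|(\alpha_y-\xi)^\top y|.$$
In particular, $\mathbb E_{(j)}V_j^{\pm2}\lesssim1$.

Every affine function $f$ of a Gaussian vector satisfies $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. Hence $\mathbb E_{(j)}[f^2V_j^{\pm1}]\lesssim\mathbb E_{(j)}f^2$. Since $(\mathbb Ef^2)^2\le\mathbb E[f^2V_j]\,\mathbb E[f^2/V_j]$, we obtain $\mathbb E_{(j)}[f^2V_j]\asymp\mathbb E_{(j)}f^2$. Thus, for a unit vector $v=(v_u,v_y,v_c)$,
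$$\mathbb E_\alpha(v^\top T)^2\asymp\sum_j\bar w_j(\vartheta)\big[(v_uu_j-v_c)^2+v_y^\top\Sigma_jv_y\big],\tag{12}$$
where $w_j(\vartheta)=\pi_je^{-\vartheta u_j}$ and $\bar w_j=w_j/\sum_iw_i$. As $|u_j|\le D+1$, this is $O(D^2)$.

For the lower bound, evaluate the weights at $\vartheta=t$:
$$w_1,w_2\asymp e^{-\Gamma},\qquad w_3,w_4\asymp\eta e^{-\Gamma},\qquad w_5,w_6,w_7\asymp\eta e^{-\Gamma-\varphi(t)}.$$
So $\bar w_4(t),\bar w_6(t)\gtrsim\eta e^{-a}$. The location $u_4$ is the smallest and $u_6$ is the largest. Hence $\bar w_4$ is nondecreasing in $\vartheta$ and $\bar w_6$ is nonincreasing. Also, $w_3\asymp w_4$ and $w_5\asymp w_6$ on $[-2,4]$.

For every $\vartheta\in[-2,4]$, one of the pairs $(3,4)$ and $(5,6)$ therefore has both normalized weights $\gtrsim\eta e^{-a}$. This pair has covariance $I$ and locations of the form $u,u+1$, for which
$$(v_uu-v_c)^2+(v_u(u+1)-v_c)^2\gtrsim(v_u^2+v_c^2)/D^2.$$
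So (12) is $\gtrsim e^{-a}D^{-3}$. Assumption 1 holds with $\kappa\lesssim D^5e^a$. Assumption 2 holds because $\beta\ge1$ and $\sqrt2+1<3$.

**Part (i).** Take a unit direction in the $y$-coordinates orthogonal to the columns of $O$. Its statistic vanishes on components 1, 2 and 7. On components 3–6 it is standard Gaussian and independent of $\xi^\top Y$. The curvature of $F$ at $\tau^*$ in this direction is therefore $\omega$.

The curvature in the $c$-direction is $\sum_j\omega_j\ge\omega/\varepsilon$. The ratio of the two is at least $e^\Gamma$.

**Part (ii).** Gaussian integration by parts, (10) and (11) give
$$\mathbb E_*y=\sum_j\omega_j\Sigma_j\xi=\omega_7(\Sigma+\varepsilon I)\xi=\frac{\omega_7}{4\sqrt n}\,o_1.$$
For $\tau=(\alpha_u,\alpha_y,c)$, the identity $\mathrm{sp}(-s)=\mathrm{sp}(s)-s$ yields
$$F(\tau)=\sum_j\mu_j\mathbb E_{(j)}\mathrm{sp}(\alpha_uu_j+\alpha_y^\top Y-c-\ell)-\alpha_u\sum_j\pi_ju_j-\alpha_y^\top\mathbb E_*y+c+\ell.$$
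A second integration by parts gives
$$\nabla_{\alpha_y}F(\tau)=\sum_j\mu_j\mathbb E_{(j)}[\sigma'(s_\tau)]\,\Sigma_j\alpha_y-\mathbb E_*y.$$
The law of $\alpha_y^\top Y$ in component $j$ is determined by $\alpha_y^\top\Sigma_j\alpha_y$. So the answer to a query depends on $O$ only through $o_1$ and $\Sigma\alpha_y$.

We construct $O$ as the method runs. Let $\alpha_y^k$ be the $y$-part of its $k$-th query. On receiving it, choose a unit vector $o_k$ orthogonal to $o_1,\dots,o_{k-1}$ and to $\alpha_y^1,\dots,\alpha_y^k$. All later columns will also be orthogonal to these queries.

Then $O^\top\alpha_y^k$ is supported on its first $k-1$ coordinates. Since $S$ is tridiagonal, $\Sigma\alpha_y^k$ is determined by $\alpha_y^k$ and $o_1,\dots,o_k$. The query can thus be answered consistently with every such completion of $O$.

Suppose the method stops after $N\le n/2$ queries and returns $\hat\alpha$. Choose $o_{N+1},\dots,o_n$ orthogonal to the earlier columns, to all $\alpha_y^k$, and to $\hat\alpha_y$. Every choice in the construction involves at most $2n-1$ linear constraints in $\mathbb R^{2n}$, so it is possible. On the resulting instance,
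$$\|\hat\alpha-\alpha^*\|^2\ge\sum_{j>N}(o_j^\top\xi)^2=\frac{n-N}n\ge\frac12.\qquad∎$$

### B.5 Proof of Corollary 4

Apply Theorem 2(ii) with $\tau^0=0$, $R=2$ and $\delta=1/2$. Here $\beta R\le2\sqrt\kappa$, and $\Gamma$ is nondecreasing in its last argument.

Apply Theorem 3 with $a=\log\big(\kappa/(C(K+\ell)^5)\big)$ and the largest admissible $n$. Then $a\ge\log K-O(1)$, and both $a$ and $\Lambda$ are $o(K)$. For large $K$ we obtain
$$\tfrac14e^{\Gamma(K,\ell,a)/2}-1\le N\le\kappa^{O(1)}e^{\Gamma(K,\ell,\Lambda)/2}.\tag{13}$$
The left inequality is trivial when $\Gamma(K,\ell,a)<2$.

Uniformly on $[0,1/2]$,
$$\varphi(t)/K\longrightarrow t(\nu-1)+\frac{t^2}{1-t}.$$
For $\nu<1$, the limit is negative on $(0,t_\nu)$ and positive on $(t_\nu,1/2]$, where $t_\nu=(1-\nu)/(2-\nu)$. For $\nu\ge1$, it is positive on $(0,1/2]$, and we set $t_\nu=0$. By (2), both values of $\Gamma/K$ in (13) tend to $t_\nu$. This proves the stated limit.

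Now let $\kappa=K^{O(1)}$. If $\nu<1$, the limit just proved shows that $N$ is exponential in $K$.

If $\nu>1$, then $\varphi(t)\ge t(\ell-K)$ gives $\Gamma(K,\ell,\Lambda)\le\Lambda K/(\ell-K)=O(\log K)$. So $N$ is polynomial.

If $\nu=1$, fix any $j>0$. Then $\varphi(j\log K/K)=o(\log K)$, which is at most $a$ for large $K$. Hence $\Gamma(K,\ell,a)\ge j\log K$ eventually. Since $j$ is arbitrary, (13) shows that $N$ is superpolynomial. ∎
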